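\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\rr{\mathbb{R}}
\def\E{\mathbb{E}}
\def\poly{\mathrm{poly}}
\def\good{\mathrm{good}}

\title{How Far Must Learned Space Partitions Backtrack?\\ A Sharp Threshold for Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers such as LaMOO learn from ranked samples which part of the search space to keep. The analysis of LaMOO postulates an oracle that halves a region without losing the optimum, and leaves the continuous case open. We determine the cost of this oracle for convex objectives in $\rr^d$. Suppose that samples are drawn uniformly from cells lying at most $b$ halvings below the region, and put $\lambda=2^{b/d}$. Up to factors polynomial in $d$, the worst-case number of samples is $\exp(\Theta(d/\lambda^2))$. The lower bound allows values, gradients and arbitrary classifiers. The upper bound holds on every convex region and uses only ranks. Thus greedy partitioning ($b=0$) has exponential cost, and the cost is polynomial exactly when $b\ge\frac d2\log_2(d/\ln d)-O(d)$. Quadratic classifiers attain this threshold to leading order. For a fixed number of bounded convex objectives, the same construction at the threshold depth $\varepsilon$-approximates the whole Pareto frontier with $\poly(d,1/\varepsilon)$ samples, using as labels the dominance numbers of objectives clipped at a grid of goals. All bounds count samples, not running time.
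\end{abstract}

\section{Introduction}

In architecture search and molecule design, each evaluation is expensive and several criteria compete. The task is
\[
\min\ f_1(x),\dots,f_M(x)\qquad\text{s.t. } x\in\Omega\subset\rr^d .
\]
One successful approach learns where to sample. It ranks the evaluated points, fits a classifier that separates good points from bad ones, and recurses on the good side \cite{lamcts}. Zhao et al.\ \cite{lamoo} brought this approach to multi-objective optimization (MOO) with LaMOO. Their ranking is the \emph{dominance number} of a sample, which counts the other samples that dominate it.

To explain its success, they assume an $(\alpha,\eta)$-oracle. From $k$ samples of a finite set $S$, this oracle selects half of $S$ and retains the optimum with probability at least $1-\exp(-k/(\eta|S|^\alpha))$. If $\alpha=0$, greedy halving behaves like binary search. Their examples of such behavior are linear objectives and cutting planes computed from gradients, and they present learned partitions as a data-driven form of the cutting-plane method. They leave continuous domains to future work. Their algorithm also differs from the greedy one they analyze: it uses Monte Carlo Tree Search (MCTS) to return to regions that it had set aside.

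Two questions follow. Does an efficient oracle exist for convex objectives, where cutting planes are known to work? And is backtracking necessary?

We answer both through one parameter. A tree search samples in a leaf, and the optimum lies in some ancestor of that leaf. Let $b$ bound the number of halvings between the two, and let $\lambda=2^{b/d}$ be the corresponding ratio of linear sizes.
\begin{itemize}
\item \textbf{Lower bound.} On a ball or a cube, halving the domain while keeping the minimizer of a Lipschitz convex function can take $\exp(\Omega(d/\lambda^2))$ samples (Theorem~\ref{thm:lower}).
\item \textbf{Matching oracle.} On every convex body and for every convex function with a unique minimizer, $\poly(d)\exp(O(d/\lambda^2))$ ranked samples suffice (Theorem~\ref{thm:upper}). No smoothness or Lipschitz bound is needed.
\item \textbf{Threshold.} Polynomial cost therefore requires backtracking through $(\frac12-o(1))\,d\log_2d$ levels. With $(\frac12+o(1))\,d\log_2d$ levels, explicit quadratic classifiers achieve it (Theorem~\ref{thm:quad}).
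\item \textbf{Several objectives.} For bounded convex objectives clipped at a goal, dominance numbers can replace ranks (Theorem~\ref{thm:moo}). Varying the goal approximates the whole frontier and its hypervolume.
\end{itemize}

\section{Related Work}

\textbf{Optimization by classification.} Hashimoto, Yadlowsky and Duchi \cite{hyd} prove linear convergence of repeated classification when the sublevel sets belong to a class with bounded VC dimension and disagreement coefficient. This is the closest earlier guarantee for learned partitions. It does not cover general convex functions, since convex sets have infinite VC dimension. Sunkara and Tripathy \cite{st} learn partitions for optimistic optimization by exploiting low-dimensional structure. We know of no earlier trade-off between sample cost and backtracking depth.

\textbf{Convex optimization with chosen queries.} When query points can be placed freely, $\tilde O(d^2)$ values suffice \cite{lsv}, and comparisons suffice under regularity assumptions \cite{zl,sx,rm}. These methods probe very small neighborhoods, so in our terms they put no limit on $b$. Our polynomials are much larger than theirs. The question here is whether any polynomial is possible when samples must be spread over a large cell.

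\textbf{Cuts from smoothed values.} Lee and Valiant \cite{lv} obtain cutting planes for star-convex functions from Gaussian averages of the logarithm of the objective. In bandit convex optimization, Bubeck, Eldan and Lee \cite{bel} and Lattimore and Gy\"orgy \cite{lg} sample from a distribution much narrower than the region that holds the optimum. In \cite{lg} the ratio of radii is $\tilde O(\sqrt d)$, which matches our threshold to leading order. These works use function values and Gaussian sampling. We borrow their idea of testing a distant candidate by moving the sampling distribution slightly toward it. Our results explain why a ratio near $\sqrt d$ is unavoidable, and give the cost at every smaller ratio.

\textbf{Geometric tools.} Our sampling cell is a scaled zonoid trimmed region of Koshevoy and Mosler \cite{km}. We bound its volume by the shadow-system argument that Campi and Gronchi \cite{cg} used for centroid bodies. The lower bound hides a spike from random samples, in the spirit of hardness results for learning convex bodies \cite{gr}. Ranking by dominance relative to a goal goes back to Fonseca and Fleming \cite{ff}.

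\section{Learning Space Partitions: The Role of Backtracking}

\subsection{Problem Setting}

Let $d\ge2$. We write $|\cdot|$ for volume and $B(\rho)$ for the closed ball of radius $\rho$ about the origin. A convex body is a compact convex set with interior. An $\varepsilon$-minimizer of $f$ is a point with $f\le\min f+\varepsilon$. Throughout, $b\ge0$ and $\lambda=2^{b/d}$.

\begin{definition}[Search of depth $b$]
At step $t$, the search chooses a measurable \emph{region} $S_t\subseteq\Omega$ and a measurable \emph{cell} $C_t\subseteq S_t$ with $|C_t|\ge2^{-b}|S_t|>0$. It then receives a uniform sample from $C_t$. The choices may be adaptive and randomized. A run is \emph{$\varepsilon$-safe} if each $S_t$ either contains a minimizer, or is convex and contains an $\varepsilon$-minimizer.
\end{definition}

In a tree of halvings, take $C_t$ to be the sampled leaf and $S_t$ its ancestor $b$ levels up (or the root, if that is closer). Safety then says that the search never has to back up more than $b$ levels to recover the optimum. The regions need not be nested.

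\begin{definition}[$(0,\eta)$-oracle of depth $b$]
Given a convex body $S$ and any budget $k$, the oracle takes at most $k$ samples by a search of depth $b$ with all $S_t=S$. It returns $S_\good\subseteq S$ with $|S_\good|\le|S|/2$. For every convex $f:S\to\rr$ with a unique minimizer $x^*$, it satisfies
\[
P(x^*\in S_\good)\ge1-\exp(-k/\eta).
\]
\end{definition}

This is the continuous, parametric case of the oracle in \cite{lamoo}, with the sampling rule made explicit. Let $\eta^*(d,b)$ be the infimum of the achievable $\eta$. Our bounds on $\eta^*$ hold whether the oracle observes ranks, values or gradients.

\subsection{Sample cost at every depth}

\begin{theorem}\label{thm:lower}
Let $\Omega$ be $B(1)$ or the cube $[-d^{-1/2},d^{-1/2}]^d$. Put $\Delta=\exp(-d/(7200\lambda^2))$ and let $0\le\varepsilon\le(60\lambda)^{-2}$. There are convex $1$-Lipschitz functions $f_u:\Omega\to[0,1]$, $u\in\Omega$, where $f_u$ has unique minimizer $u$, with the following property. Let $u$ be uniform in $\Omega$. Consider any search of depth $b$ that takes at most $n$ samples and observes the germ of $f_u$ at each, hence its value and all derivatives that exist.
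\begin{enumerate}
\item[(a)] The probability that it is $\varepsilon$-safe and outputs a set of volume at most $|\Omega|/2$ containing $u$ is at most $\frac12+2n\Delta$.
\item[(b)] The probability that it is $\varepsilon$-safe and outputs an $\varepsilon$-minimizer is at most $(2n+1)\Delta$.
\end{enumerate}
Both bounds remain true if step $t$ may sample from any distribution on $S_t$ with density at most $2^b/|S_t|$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There are an absolute constant $A$ and a procedure with the following guarantee. Given a convex body $S$, a depth $b$ and $\beta\in(0,\frac12]$, it takes at most
\[
d^A\exp(Ad/\lambda^2)\ln(1/\beta)
\]
samples, each uniform in a convex cell $C\subseteq S$ with $|C|\ge2^{-b}|S|$. It observes only their ranks and returns a convex set $S'\subseteq S$. For every convex $f:S\to\rr$ attaining its minimum, with probability at least $1-\beta$,
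\begin{enumerate}
\item[(i)] $S'$ contains every minimizer of $f$, and
\item[(ii)] $|S'|\le|S|/2$, or one of the samples is a minimizer.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
For all $d\ge2$ and $b\ge0$,
\[
\tfrac1{12}\exp\!\big(d/(7200\lambda^2)\big)-1\ \le\ \eta^*(d,b)\ \le\ d^A\exp(Ad/\lambda^2).
\]
For a sequence $b=b(d)$, the cost $\eta^*(d,b)$ is therefore polynomial in $d$ if and only if
\begin{equation}\label{eq:threshold}
b\ \ge\ \frac d2\log_2\frac{d}{\ln d}-O(d).
\end{equation}
Moreover, let $\Omega$ be a convex body, let $f:\Omega\to[0,1]$ be convex and attain its minimum, and let $\varepsilon,\beta\in(0,\frac12]$. With probability at least $1-\beta$, a comparison-based search of depth $b$ keeps all minimizers in its regions and returns an $\varepsilon$-minimizer, using $\poly(d,\ln\frac1\varepsilon)\,e^{O(d/\lambda^2)}\ln\frac1\beta$ samples.
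\end{corollary}

All proofs are in Appendix~\ref{sec:proofs}.

\textbf{Remarks.} There are three regimes.

\emph{Greedy partitioning ($b=0$).} One halving costs $e^{\Theta(d)}$ samples in the worst case, whatever the classifier. Suppose also that the regions are nested and convex, as with linear classifiers, and that the output lies in the last region. Then any successful run is automatically safe. By Theorem~\ref{thm:lower}(b), such a method needs exponentially many samples even for the constant accuracy $1/3600$.

\emph{Shallow backtracking ($b=(\frac12-a)\,d\log_2d$ with $0<a<\frac12$).} The cost is $\exp(\Theta(d^{2a}))$. Undoing a few wrong splits is not enough.

\emph{Deep backtracking (Eqn.~\ref{eq:threshold}).} The parametric oracle exists with $\eta=\poly(d)$, and the search converges linearly.

The classifier behind Theorem~\ref{thm:upper} intersects exponentially many halfspaces. Slightly more depth allows a much simpler one.

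\begin{theorem}\label{thm:quad}
For all sufficiently large $d$, there is a depth $b=\frac d2\log_2d+O(d\ln\ln d)$ at which conclusions (i) and (ii) of Theorem~\ref{thm:upper} are achieved with $\poly(d)\ln(1/\beta)$ ranked samples in $\poly(d)$ rounds of the following form. Each round samples uniformly from an ellipsoid and adds one constraint $\|\hat v(z)\|\le\nu\hat a(z)+3\zeta$ to the region. Here $\nu,\zeta$ depend only on $d$, and $\hat a,\hat v$ are affine maps whose coefficients are rank-weighted sample averages.
\end{theorem}

\subsection{Extension to Multi-Objective Optimization}

A \emph{goal} $g\in\rr^M$ selects a part of the frontier. Let $G=\{x\in\Omega:f_j(x)\le g_j\ \forall j\}$ be the set of points that meet it, and let $\bar f_j=\max(f_j,g_j)$ be the \emph{clipped objectives}. We say that $y$ dominates $x$ if $\bar f_j(y)\le\bar f_j(x)$ for all $j$, with at least one strict inequality. Sublevel sets of the resulting dominance number need not be convex. They are, however, star-shaped about every point of $G$, and this is enough for our cuts to be valid.

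\begin{theorem}\label{thm:moo}
Let $f_1,\dots,f_M:\Omega\to[0,1]$ be convex on a convex body, and let $\varepsilon,\beta\in(0,\frac12]$. Suppose some $x^\circ\in\Omega$ has $f_j(x^\circ)\le g_j-\varepsilon$ for all $j$. There is a search of depth $b$, with nested convex regions, that observes only the dominance numbers of the clipped objectives within each batch and takes
\[
\big(d\ln(2/\varepsilon)\big)^{O(M)}\,e^{O(d/\lambda^2)}\ln(1/\beta)
\]
samples. With probability at least $1-\beta$, all its regions contain $G$ and one of its samples lies in $G$.
\end{theorem}

For $\varepsilon\le(60\lambda)^{-2}$ the exponential factor is necessary. To see this, apply Theorem~\ref{thm:lower}(b) with every $f_j=f_u$ and $g_j=\min f_u+\varepsilon$; in our construction $\min f_u$ does not depend on $u$.

\begin{corollary}\label{cor:front}
For convex $f_1,\dots,f_M:\Omega\to[0,1]$, running this search over a grid of goals takes $(d/\varepsilon)^{O(M)}e^{O(d/\lambda^2)}\ln(1/\beta)$ samples. With probability at least $1-\beta$, for every $x\in\Omega$ some sample $y$ has $f_j(y)\le f_j(x)+2\varepsilon$ for all $j$. The hypervolume of the samples, with reference point $(1,\dots,1)$, is then within $2M\varepsilon$ of the optimum.
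\end{corollary}

\section{The Oracle: Safe Cuts from Dominance Numbers}\label{sec:alg}

We describe one round on a convex body $S$, for $\lambda\ge4$. Its input includes a signal level $\gamma\in(0,1]$, supplied by Lemma~\ref{lem:rank} for ranks and by Lemma~\ref{lem:dom} for dominance numbers. Set
\begin{gather*}
\delta=\frac{e^{-9d/\lambda^2}}{8d},\qquad D=4d^2,\qquad \tau=\frac1{24d},\qquad \theta=\frac{\tau}{2D},\qquad \kappa=\frac1{8D\sqrt d},\\
W=\frac{65Dd}{\delta},\qquad \zeta=\frac{\kappa\gamma}{16},\qquad h=\frac\zeta W .
\end{gather*}

\textbf{Choosing the cell.} For $Z$ uniform in $S$, the zonoid trimmed region is
\[
K(S)=\{\E[r(Z)Z]:\ 0\le r\le1/\delta,\ \E\, r(Z)=1\}.
\]
It is a compact convex subset of $S$, and its definition commutes with invertible affine maps. The cell $C$ is $K(S)$ scaled by $2/3$ about the centroid of $S$. Lemma~\ref{lem:cell} shows that $|C|\ge(2/\lambda)^d|S|$, and gives affine coordinates in which
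\begin{equation}\label{eq:round}
B(1)\subseteq C\subseteq S\subseteq B(D).
\end{equation}

\textbf{Testing a candidate.} Let $X$ be uniform in $C$, and let $o(x)=P(X\text{ dominates }x)$ for $x\in S$. For a single unclipped objective this is the quantile $P(f(X)<f(x))$. For a Lipschitz function $\psi$ supported in $(1-\tau)C$ and for $z\in\rr^d$, define
\[
\phi_{\psi,z}(x)=\mathrm{div}\big(\psi(x)(x-z)\big)=d\,\psi(x)+(x-z)\cdot\nabla\psi(x),\qquad
J(\psi,z)=-\E\big[o(X)\phi_{\psi,z}(X)\big].
\]
The score $J$ is affine in $z$. It measures the rate at which samples, weighted by $\psi$, improve as they move toward $z$. If $\psi\ge0$, it is nonnegative at every target point. From $k$ samples with dominance numbers $o_1,\dots,o_k$ we get the unbiased estimate
\[
\hat J(\psi,z)=-\frac1{k(k-1)}\sum_{i=1}^k o_i\,\phi_{\psi,z}(X_i).
\]

\textbf{Balancing the tests.} We choose tests that cannot all be passed. Cut $S$ by a grid into closed pieces $Q_1,\dots,Q_N$ of positive volume and diameter at most $h$, with $N\le(2D\sqrt d/h+2)^d$. Let $z_j$ be the centroid of $Q_j$ and $p_j=|Q_j|/|S|$. Lemma~\ref{lem:weights} gives $(4d/\delta)$-Lipschitz functions $r_j:C+B(\frac14)\to[0,1/\delta]$ with
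\begin{equation}\label{eq:bary}
\sum_jp_jr_j(x)=1,\qquad \sum_jp_jr_j(x)z_j=x .
\end{equation}
Let $\chi$ equal $1$ on $(1-2\tau)C$, vanish outside $(1-\tau)C$, and interpolate linearly in the gauge of $C$. By Eqn.~\ref{eq:round}, $\chi$ is $(1/\tau)$-Lipschitz. Let $y_1,\dots,y_{2d}$ be the points $\pm D\sqrt d\,e_i$, whose convex hull contains $S$. The tests are
\[
\psi_{j,l}(x)=\chi(x)\,r_j\big(x+\kappa(x-y_l)\big),\qquad j\le N,\quad l\le2d .
\]
They are well defined because $\kappa\|x-y_l\|\le\frac14$ on $C$. Eqn.~\ref{eq:bary} gives $\sum_jp_j\psi_{j,l}(x)(x-z_j)=-\kappa\chi(x)(x-y_l)$. Taking divergences yields the central identity
\begin{equation}\label{eq:balance}
\sum_jp_j\,J(\psi_{j,l},z_j)=-\kappa\,J(\chi,y_l).
\end{equation}
So if samples improve noticeably toward some point of $S$, a noticeable fraction of $S$ has a negative score and can be discarded.

\begin{algorithm}[h]
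\caption{One round of safe partitioning.}\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Inputs:} convex body $S$, ratio $\lambda\ge4$, signal level $\gamma$, batch size $k\ge2$.
\State Construct $C$ and the tests $\psi_{j,l}$. This needs no evaluations.
\State Draw $X_1,\dots,X_k$ uniformly from $C$ and observe their dominance numbers.
\State \textbf{Return} the convex set $S'=\{z\in S:\hat J(\psi_{j,l},z)\ge-3\zeta\text{ for all }j,l\}$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

For convex objectives and uniform sampling in cells, the halving oracle behind learned space partitions costs $\exp(\Theta(d/\lambda^2))$ samples, up to polynomial factors. Greedy partitioning suffers from the curse of dimensionality, and a search that can backtrack about $\frac12d\log_2d$ levels does not. This gives a worst-case justification for combining learned partitions with tree search.

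The results are asymptotic, and we have not optimized constants or polynomial degrees. They do not analyze the SVM and UCB rules of LaMOO itself. The lower bound does not restrict an inner solver that picks individual points, and the multi-objective guarantee needs clipped objectives.

\appendix
\section{Proofs}\label{sec:proofs}

Besides the Brunn--Minkowski inequality and standard concentration inequalities, we use three published facts.
\begin{enumerate}
\item[(F1)] A convex body whose uniform distribution has mean $0$ and covariance $I$ contains $B(1)$ and lies in $B(d+1)$ \cite{kls}.
\item[(F2)] The inradius of a convex body $L$ lies between $|L|/\mathrm{surf}(L)$ and $d|L|/\mathrm{surf}(L)$. Surface area of convex bodies is monotone under inclusion. Some sequence of Steiner symmetrizations of $L$ converges to a ball \cite{schneider}.
\item[(F3)] For $Z$ uniform in a convex body, $P\big(\|Z\|\ge t(\E\|Z\|^2)^{1/2}\big)\le2e^{-ct}$ with an absolute constant $c>0$ \cite{borell}.
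\end{enumerate}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For both domains, $|\Omega|\ge(2/5)^d|B(1)|$, because $|B(1)|\le(2\pi e/d)^{d/2}$. For both, every unit vector $a$ and $t\in[0,1]$ satisfy
\begin{equation}\label{eq:cap}
P(a\cdot u\ge t)\le e^{-dt^2/2}.
\end{equation}
For the cube this is Hoeffding's inequality. For the ball, the cap lies in a ball of radius $\sqrt{1-t^2}$.

\emph{The functions.} Put $\rho=1/(30\lambda)$ and
\[
f_u(x)=\max\Big\{\ \max_{\|a\|\le1,\ a\cdot u\le\rho/2}a\cdot x,\ \ \frac\rho2+\frac\rho4\|x-u\|\ \Big\}.
\]
This function is convex and $1$-Lipschitz, has values in $[0,1]$ on $\Omega$, and satisfies $f_u(u)=\rho/2$. So $u$ is its unique minimizer. Since $\varepsilon\le\rho^2/4$, every $\varepsilon$-minimizer is within distance $\rho$ of $u$. Define the closed set
\[
I_u=B(\rho)\cup\{x:\ x\cdot u\ge\rho\|x\|/2\}.
\]
For $x\in\Omega\setminus I_u$, the vector $a=x/\|x\|$ is admissible, and the second term of $f_u$ is at most $\rho<\|x\|$. Hence $f_u(x)=\|x\|$ on the relatively open set $\Omega\setminus I_u$.

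\emph{A region that is often safe puts little mass near the origin.} For convex $S$ let $p(S)=P(\mathrm{dist}(u,S)\le\rho)$, and for other $S$ let $p(S)=P(u\in S)$. A fixed region $S$ is safe with probability at most $p(S)$. With $H=S\cap B(\rho)$, we claim that
\begin{equation}\label{eq:pack}
p(S)\,\frac{|H|}{|S|}\le(6\rho)^d\frac{|B(1)|}{|\Omega|}\le(15\rho)^d=(2\lambda)^{-d}.
\end{equation}
For nonconvex $S$ the left side is $|H|/|\Omega|$, and the claim is immediate. For convex $S$, take a maximal set of $m$ points of $S$ with pairwise distances greater than $2\rho$. The balls of radius $3\rho$ about them cover the $\rho$-neighborhood of $S$, so $p(S)\le m(3\rho)^d|B(1)|/|\Omega|$. As $v$ ranges over these points, the sets $(v+H)/2$ are disjoint subsets of $S$, so $|S|\ge m2^{-d}|H|$. This proves Eqn.~\ref{eq:pack}.

\emph{Coupling.} Run the search on $f_u$ and on $x\mapsto\|x\|$ with the same randomness. Call the second run the reference run, with regions $S_t$ and samples $X_t$. It is independent of $u$. The two runs have the same regions and samples up to and including the first $X_t\in I_u$.

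The density of $X_t$ is at most $\lambda^d/|S_t|$. By Eqn.~\ref{eq:pack}, the event that $S_t$ is safe for $f_u$ and $X_t\in B(\rho)$ has probability at most $2^{-d}\le\Delta$. By Eqn.~\ref{eq:cap}, the event $X_t\cdot u\ge\rho\|X_t\|/2$ has probability at most $e^{-d\rho^2/8}=\Delta$. So the probability that the true run is safe and differs from the reference run is at most $2n\Delta$.

The output of the reference run is independent of $u$. If it is a set of at most half the volume, it contains $u$ with probability at most $\frac12$. If it is a point, it is within $\rho$ of $u$ with probability at most $(5\rho/2)^d\le\Delta$. This gives (a) and (b).
\end{proof}

\subsection{The cell and the weights}

\begin{lemma}\label{lem:cell}
For $\lambda\ge4$ we have $|C|\ge(2/\lambda)^d|S|$. In suitable affine coordinates centered at the centroid of $S$, Eqn.~\ref{eq:round} holds and $C+B(\frac12)\subseteq K(S)$.
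\end{lemma}

\begin{proof}
We first show that Steiner symmetrization does not increase $|K(S)|$. Fix a unit vector $e$. For $z\in S$, let $m(z)$ be the $e$-coordinate of the midpoint of the chord of $S$ through $z$ parallel to $e$. The map $z\mapsto z-t\,m(z)e$ is injective and preserves volume; let $S^t$ be its image. Then $S^1$ is the Steiner symmetral and $S^2$ is a reflection of $S$.

The set $K(S^t)$ is the image, under $(x,s)\mapsto x-tse$, of the fixed compact convex set of pairs $(\E[rZ],\E[r\,m(Z)])$ with $r$ admissible. Its projection on $e^\perp$ does not depend on $t$. Over each point of that projection, its chord length is a maximum of affine functions of $t$ minus a minimum of such functions. So $|K(S^t)|$ is convex in $t$, and $|K(S^1)|\le|K(S)|$.

The support function of $K(S)$ is $v\mapsto\min_s\{s+\delta^{-1}\E(v\cdot Z-s)_+\}$, which depends continuously on the convex body $S$. By (F2), $|K(S)|/|S|$ is therefore smallest for a ball.

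Let $S=B(1)$ and $t=3/\lambda\le\frac34$. The cap $\{z_1\ge t\}$ contains a cone of height $1-t$ and base radius $\sqrt{1-t^2}$. The volume of the unit $d$-ball is at most twice that of the unit $(d-1)$-ball, so the cap has probability at least
\[
\frac{(1-t)(1-t^2)^{(d-1)/2}}{2d}\ge\frac{e^{-dt^2}}{8d}=\delta .
\]
Its centroid thus lies in $K(S)$. By rotation invariance and convexity, $B(t)\subseteq K(S)$. Hence $|K(S)|\ge(3/\lambda)^d|S|$ for every $S$, which gives the bound on $|C|$.

Now give $S$ mean $0$ and covariance $I$. For $\|x\|\le1/(d+1)$, the weight $r(z)=1+x\cdot z$ lies in $[0,2]$ by (F1), and it satisfies $\E r=1$ and $\E[rZ]=x$. So $B(1/(d+1))\subseteq K(S)$. Scaling by $\frac32(d+1)$ gives $B(1)\subseteq C$ and $S\subseteq B(\frac32(d+1)^2)\subseteq B(D)$. Finally, $C+B(\frac12)\subseteq\frac32C=K(S)$.
\end{proof}

\begin{lemma}\label{lem:weights}
There are $(4d/\delta)$-Lipschitz functions $r_j:C+B(\frac14)\to[0,1/\delta]$ satisfying Eqn.~\ref{eq:bary}.
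\end{lemma}

\begin{proof}
Let $\mathcal R=\{r\in[0,1/\delta]^N:\sum_jp_jr_j=1\}$, and let the polytope $\Pi$ be its image under $r\mapsto\sum_jp_jr_jz_j$. Averaging an admissible weight over each $Q_j$ shows that $K(S)\subseteq\Pi+B(h)$. Since $h\le\frac18$, Lemma~\ref{lem:cell} and a comparison of support functions give $C+B(\frac38)\subseteq\Pi$.

Triangulate $\Pi$, choose a preimage in $\mathcal R$ for each vertex, and interpolate linearly. This gives a continuous map $r^0:\Pi\to\mathcal R$ satisfying Eqn.~\ref{eq:bary}. Let $r(x)$ be the average of $r^0$ over $x+B(\frac18)$. Averaging preserves Eqn.~\ref{eq:bary} and the bounds. Two balls of radius $\frac18$ with centers at distance $s$ share at least a fraction $1-4ds$ of their volume, which gives the Lipschitz constant.
\end{proof}

\subsection{The signal in the labels}

This subsection uses only Eqn.~\ref{eq:round} and the convexity of $C$ and $S$. Given $z\in S$, write $T_tx=z+e^{-t}(x-z)$. Call $z$ a \emph{center} of a measurable $w:S\to[0,1]$ if $w(T_tx)\le w(x)$ for all $x\in S$ and $t\ge0$. Let $J_w$ denote $J$ with $w$ in place of $o$.

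Put $C_0=(1-3\tau)C$, so that $|C_0|\ge\frac78|C|$. For $0\le t\le\theta$, the map $T_t$ moves points of $S$ by at most $2D\theta=\tau$. Hence $\chi=1$ on $T_tC_0$. Also $e^{d\theta}\le2$.

\begin{lemma}\label{lem:center}
If $z$ is a center of $w$, then $J_w(\psi,z)\ge0$ for every Lipschitz $\psi\ge0$ supported in $(1-\tau)C$. Moreover,
\[
J_w(\chi,z)\ge\frac1{2\theta}\,\E\big[1_{C_0}(X)\big(w(X)-w(T_\theta X)\big)\big].
\]
\end{lemma}

\begin{proof}
For small $t>0$, a change of variables gives
\[
\frac1t\E\big[\psi(X)(w(X)-w(T_tX))\big]=\E\Big[w(X)\,\frac{\psi(X)-e^{dt}\psi(T_{-t}X)}{t}\Big].
\]
The left side is nonnegative. As $t\downarrow0$, the right side tends to $J_w(\psi,z)$, by Rademacher's theorem and dominated convergence.

For the second claim, write $w-w\circ T_\theta$ as a telescoping sum of $m$ steps of length $\theta/m$. In step $i$, substitute $y=T_{i\theta/m}x$. The Jacobian factor is at most $2$, the integrand is nonnegative, and $\chi=1$ on the image of $C_0$. So the expectation in the statement is at most $2m\,\E[\chi(X)(w(X)-w(T_{\theta/m}X))]$. This tends to $2\theta J_w(\chi,z)$ as $m\to\infty$.
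\end{proof}

Say that a set $G\subseteq S$ has \emph{signal $\gamma$} if every point of $G$ is a center of $o$, and
\[
P(X\in G)\ge\gamma\qquad\text{or}\qquad\max_{z\in S}J(\chi,z)\ge\gamma .
\]

\begin{lemma}\label{lem:rank}
Let $f:S\to\rr$ be convex with a nonempty set $G$ of minimizers, and let $o(x)=P(f(X)<f(x))$. Then $G$ has signal $\gamma=q_0/(160Dd)$, where $q_0=1/(8000D^2d^2)$.
\end{lemma}

\begin{proof}
The function $o$ is a nondecreasing function of $f$. So the sets $L_q=\{x\in S:o(x)\le q\}$ are convex, and minimizers are centers. We may assume $P(X\in G)\le q_0$. Level sets of a convex function above its minimum have volume zero. Hence $P(X\in L_q)=q$ for $q\in[q_0,1]$.

By (F2), $\mathrm{surf}(L_{q_0}\cap C)\le\mathrm{surf}(C)\le d|C|$. Therefore $L_{q_0}$ contains an open ball of radius $q_0/d$ about some point $z$. This $z$ is a center of $w=\max(o,q_0)$.

Fix $q\in[\frac14,\frac12]$. Then $\mu=|C_0\cap L_q|/|C_0|$ lies in $[\frac18,\frac47]$. By Brunn--Minkowski,
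\[
V(t)=\big(|C_0\cap(z+t(L_q-z))|/|C_0|\big)^{1/d}
\]
is concave for $t\ge1$. It satisfies $V(1)=\mu^{1/d}$, and $V(t_1)=1$ for $t_1=2Dd/q_0$. Thus $V(e^\theta)-V(1)\ge\theta(1-\mu^{1/d})/t_1$, and
\[
V(e^\theta)^d-\mu\ \ge\ \frac\theta{t_1}\,d\mu\,(\mu^{-1/d}-1)\ \ge\ \frac\theta{t_1}\,\mu\ln\frac1\mu\ \ge\ \frac\theta{4t_1}.
\]
It follows that $P(X\in C_0,\ X\notin L_q,\ T_\theta X\in L_q)\ge\theta/(5t_1)$. Integrating over $q\in[\frac14,\frac12]$ gives
\[
\E\big[1_{C_0}(X)(w(X)-w(T_\theta X))\big]\ge\theta/(20t_1).
\]
By Lemma~\ref{lem:center}, $J_w(\chi,z)\ge1/(40t_1)=q_0/(80Dd)$.

Finally, $\E|w(X)-o(X)|\le q_0^2$, and $|\phi_{\chi,z}|\le d+2D/\tau\le49Dd$. So $J(\chi,z)\ge q_0/(80Dd)-49Dd\,q_0^2\ge\gamma$.
\end{proof}

\begin{lemma}\label{lem:dom}
In the setting of Theorem~\ref{thm:moo}, suppose $G\subseteq S\subseteq\Omega$, and define $o$ by dominance of the clipped objectives. Then $G$ has signal $\gamma=(1+\theta^{-1}\ln(1/\varepsilon))^{-M}$.
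\end{lemma}

\begin{proof}
A point of $G$ minimizes each of the convex functions $\bar f_j$. Moving $x$ toward it increases none of them, so the set of points dominating $x$ can only shrink. Thus every point of $G$ is a center.

Since $\gamma\le\frac38$, we may assume $P(X\in G)\le\frac38$. Then $P(X\in C_0\setminus G)\ge\frac12$. Take $z=x^\circ$, and put
\[
U_j=\ln(\bar f_j-g_j+\varepsilon).
\]
As $g_j\ge\varepsilon$, we have $U_j\in[\ln\varepsilon,0]$. The convex function $f_j-g_j+\varepsilon$ is nonpositive at $z$, so
\begin{equation}\label{eq:contract}
U_j(T_\theta x)\le\max\{U_j(x)-\theta,\ \ln\varepsilon\}.
\end{equation}
Cover $[\ln\varepsilon,0]^M$ by at most $1/\gamma$ disjoint half-open boxes of side $\theta$. Let $X'$ be an independent copy of $X$, and let $\mathcal E$ be the event that
\begin{itemize}
\item $X,X'\in C_0\setminus G$, and $U(X)$ and $U(X')$ lie in the same box;
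\item $\sum_jU_j(T_\theta X)\le\sum_jU_j(T_\theta X')$.
\end{itemize}
By Cauchy--Schwarz, the first condition has probability at least $\gamma/4$. It is symmetric in $X$ and $X'$, so $P(\mathcal E)\ge\gamma/8$.

On $\mathcal E$, Eqn.~\ref{eq:contract} gives $U_j(T_\theta X')\le U_j(X)$ for all $j$. The inequality is strict whenever $U_j(X)>\ln\varepsilon$, which holds for some $j$ because $X\notin G$. So $T_\theta X'$ dominates $X$. By the second condition, it does not dominate $T_\theta X$.

The difference $o(x)-o(T_\theta x)$ is the fraction of $C$ that dominates $x$ but not $T_\theta x$. Restricted to the event $X'\in C_0$, the law of $T_\theta X'$ is supported in $C$ and has density at most $2/|C|$. Therefore
\[
\E\big[1_{C_0}(X)(o(X)-o(T_\theta X))\big]\ge P(\mathcal E)/2\ge\gamma/16 .
\]
Lemma~\ref{lem:center} gives $J(\chi,z)\ge\gamma/(32\theta)\ge\gamma$.
\end{proof}

\subsection{The upper bounds}

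\begin{lemma}\label{lem:round}
Suppose $G$ has signal $\gamma$. With probability at least $1-5dN^2e^{-kh^2/8}$, Algorithm~\ref{alg:round} returns $S'\supseteq G$, and either some sample lies in $G$ or $|S'|\le(1-8h)|S|$.
\end{lemma}

\begin{proof}
Each test $\psi=\psi_{j,l}$ takes values in $[0,1/\delta]$. Its Lipschitz constant is at most $24d/\delta+8d/\delta=32d/\delta$. Hence $|\phi_{\psi,z}|\le W$ for $z\in S$, and both $J(\psi,\cdot)$ and $\hat J(\psi,\cdot)$ are $W$-Lipschitz.

The estimate $\hat J$ is an average over ordered pairs of samples, so changing one sample changes it by at most $4W/k$. McDiarmid's inequality gives $P(|\hat J-J|>\zeta)\le2e^{-kh^2/8}$ for fixed $\psi$ and $z\in S$. Take a union bound over the $2dN$ tests and the $N$ centroids. Outside an event of probability $4dN^2e^{-kh^2/8}$, all errors at centroids are at most $\zeta$. Since $Wh=\zeta$, all errors on $S$ are then at most $3\zeta$. Lemma~\ref{lem:center} now shows that $G\subseteq S'$.

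If $P(X\in G)\ge\gamma$, all samples miss $G$ with probability at most $e^{-k\gamma}\le e^{-kh^2/8}$.

Otherwise $J(\chi,z)\ge\gamma$ for some $z\in S$. Since $J(\chi,\cdot)$ is affine, $J(\chi,y_l)\ge\gamma$ for some $l$. Eqn.~\ref{eq:balance} gives
\[
\sum_jp_jJ(\psi_{j,l},z_j)\le-\kappa\gamma=-16\zeta .
\]
Each score is at least $-W$. So the indices $j$ with $J(\psi_{j,l},z_j)\le-8\zeta$ have total mass at least $8\zeta/W=8h$. For such $j$ and every $z\in Q_j$, we have $\hat J(\psi_{j,l},z)\le-8\zeta+\zeta+Wh=-6\zeta$. The whole piece $Q_j$ is therefore removed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $\lambda\ge4$. Take $\gamma$ from Lemma~\ref{lem:rank}. Apply Algorithm~\ref{alg:round} repeatedly to the current region, for at most $R=\lceil1/h\rceil$ rounds, and stop once its volume is at most $|S|/2$. Use
\[
k=\big\lceil8h^{-2}\ln(6dN^2R/\beta)\big\rceil .
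\]
By Lemma~\ref{lem:cell}, every cell used has volume at least $(2/\lambda)^d|S|/2\ge2^{-b}|S|$. As long as the current region contains all minimizers of $f$, Lemmas~\ref{lem:rank} and~\ref{lem:round} apply to it. A union bound over rounds, together with $(1-8h)^R\le\frac12$, gives (i) and (ii). The number of samples is
\begin{equation}\label{eq:count}
Rk\le\poly(d,1/\gamma,1/\delta)\ln(1/\beta),
\end{equation}
where $1/\gamma=\poly(d)$ and $1/\delta=8d\,e^{9d/\lambda^2}$.

For $\lambda<4$, simulate the procedure for $\lambda=4$. In each round, draw $2^{d+3}k$ uniform samples from $S$ itself, which is always an allowed cell, and use the first $k$ that land in $C$. Since $|C|\ge2^{-d-1}|S|$, a Chernoff bound shows that fewer than $k$ land there with probability at most $e^{-k}$. Our choice of $k$ covers this additional failure event. The extra factor $2^{d+3}$ is $e^{O(d/\lambda^2)}$.
\end{proof}

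\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
An oracle with $k=\lceil2\eta\rceil$ succeeds with probability at least $1-e^{-2}>0.86$. Its runs are safe, so Theorem~\ref{thm:lower}(a) gives $2\eta+1\ge k\ge0.18/\Delta$. This implies the lower bound.

Now let $\eta=d^Ae^{Ad/\lambda^2}$. If $k\ge\eta\ln2$, apply Theorem~\ref{thm:upper} with $\beta=e^{-k/\eta}$. A unique minimizer is sampled with probability zero. Return $S'$, or an arbitrary half of $S$ if $S'$ is too large. If $k<\eta\ln2$, return a random side of a hyperplane that bisects $S$. This succeeds with probability at least $\frac12\ge1-e^{-k/\eta}$. The two bounds show that $\eta^*$ is polynomial exactly when $d/\lambda^2=O(\ln d)$, which is Eqn.~\ref{eq:threshold}.

For the last claim, call Theorem~\ref{thm:upper} successively $m=\lfloor d\log_2(1/\varepsilon)\rfloor+1$ times, each with failure probability $\beta/(2m)$. Stop early if a region has no interior, and return the best sample. With probability at least $1-\beta/2$, all minimizers are kept.

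Until an $\varepsilon$-minimizer is sampled, this run coincides with the run on the convex function $\max(f,\min f+\varepsilon)$. The minimizers of that function include $(1-\varepsilon)x^*+\varepsilon\Omega$, where $x^*$ minimizes $f$. This set has volume $\varepsilon^d|\Omega|>2^{-m}|\Omega|$, so it cannot survive $m$ halvings. Hence an $\varepsilon$-minimizer is sampled with probability at least $1-\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
In each round, choose coordinates in which the uniform point $Z$ of the current region $S$ has mean $0$ and covariance $\sigma^2I$, with $\sigma=\ln^4d$. Take $C=B(1)$. By (F1), Eqn.~\ref{eq:round} holds for large $d$, so Lemmas~\ref{lem:center} and~\ref{lem:rank} apply. A centered ball has the least second moment among sets of its volume, so $|S|\le(\sigma\sqrt{d+2})^d|C|$. Thus $b=1+d\log_2(\sigma\sqrt{d+2})$ is enough until the original volume has been halved.

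With $\gamma$ from Lemma~\ref{lem:rank}, set $\nu=(\ln d)/\sqrt d$ and, in this proof, $\zeta=\nu\gamma/(30(d+2)^2)$. Define the affine maps
\[
a(z)=J(\chi,z),\qquad v(z)=\big(J(x_i\chi,z)\big)_{i\le d}.
\]
They are bounded by $\poly(d)$ on $S$. Let $\hat a,\hat v$ be their estimates through $\hat J$. Apply McDiarmid's inequality at the points $y_l$. With $\poly(d)\ln(1/\beta')$ samples, we get $|\hat a-a|\le\zeta$ and $\|\hat v-v\|\le\zeta$ on $S$, except with probability $\beta'$. Assume these bounds, and keep
\[
S'=\{z\in S:\|\hat v(z)\|\le\nu\hat a(z)+3\zeta\}.
\]

\emph{Safety.} Let $z$ be a center and $\xi$ a unit vector. Apply Lemma~\ref{lem:center} to $\psi=\chi\cdot(\nu+\xi\cdot x)_+$. This function differs from $\chi\cdot(\nu+\xi\cdot x)$ only on a cap, which has probability at most $e^{-(\ln d)^2/2}$ by Eqn.~\ref{eq:cap}. Hence, for large $d$,
\[
\nu a(z)+\xi\cdot v(z)\ge-\poly(d)\,e^{-(\ln d)^2/2}\ge-\zeta .
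\]
As $\xi$ is arbitrary, $\|v(z)\|\le\nu a(z)+\zeta$, and so $z\in S'$.

\emph{Progress.} For each $x$, the vector $\chi(x)(1+Z\cdot x/\sigma^2)(x-Z)$ has mean zero. Taking divergences gives
\begin{equation}\label{eq:quadbalance}
\E\big[a(Z)+Z\cdot v(Z)/\sigma^2\big]=0 .
\end{equation}
Let $\mathcal E$ be the event that $Z\in S'$ and $\|Z\|\le\sigma^2/(2\nu)$. On $\mathcal E$ we have $\|v(Z)\|\le\nu a(Z)+5\zeta$, and in particular $a(Z)\ge-5\zeta/\nu$. So on $\mathcal E$ the integrand in Eqn.~\ref{eq:quadbalance} is at least $|a(Z)|/2-15\zeta/(2\nu)$. Therefore
\[
\E|a(Z)|\le15\zeta/\nu+\poly(d)\,P(\mathcal E^c).
\]
By (F1), $\max_S|a|\le(d+2)(\E a(Z)^2)^{1/2}$. Since $\E a^2\le\max_S|a|\cdot\E|a|$, it follows that $\E|a(Z)|\ge\max_S|a|/(d+2)^2$.

If $\max_Sa\ge\gamma$, the choice of $\zeta$ now gives $P(\mathcal E^c)\ge1/\poly(d)$. By (F3), the bound on $\|Z\|$ fails with probability at most $2e^{-c(\ln d)^3/2}$. So for large $d$ the round removes a fraction $1/\poly(d)$ of $S$. If instead $\max_Sa<\gamma$, Lemma~\ref{lem:rank} shows that each sample is a minimizer with probability at least $\gamma$. Iterating for $\poly(d)$ rounds with $\beta'=\beta/\poly(d)$, as for Theorem~\ref{thm:upper}, completes the proof.
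\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moo}]
Use the halving procedure from the proof of Theorem~\ref{thm:upper}, with Lemma~\ref{lem:dom} in place of Lemma~\ref{lem:rank}. Except with its failure probability, each call keeps $G$, and either halves the volume or samples a point of $G$. By convexity, $G\supseteq(1-\varepsilon)x^\circ+\varepsilon\Omega$, so $|G|\ge\varepsilon^d|\Omega|$. Hence $m=\lfloor d\log_2(1/\varepsilon)\rfloor+1$ calls, each with failure probability $\beta/m$, produce a sample in $G$. The cost follows from Eqn.~\ref{eq:count} with $1/\gamma=(d\ln(2/\varepsilon))^{O(M)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:front}]
Use all goals whose coordinates are multiples of $\varepsilon$ in $[\varepsilon,1+2\varepsilon]$. There are at most $(2+1/\varepsilon)^M$ of them. Divide $\beta$ equally among them and give each the budget of Theorem~\ref{thm:moo}, stopping a run if its region loses its interior. For every $x\in\Omega$, some goal satisfies $f_j(x)+\varepsilon\le g_j\le f_j(x)+2\varepsilon$ for all $j$. Theorem~\ref{thm:moo} applies to this goal and yields the required sample.

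For the hypervolume, let $H\subseteq[0,1]^M$ be the set of vectors weakly dominated by some $(f_1(x),\dots,f_M(x))$. The samples weakly dominate all of $(H+2\varepsilon\mathbf 1)\cap[0,1]^M$, and this set has volume at least $|H|-2M\varepsilon$.
\end{proof}

\end{document}
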